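# Dimension-Free Oracle Complexity of Convex Programs with a Log-Concave Chance Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** The number of function and subgradient evaluations needed to minimize a convex expectation subject to a joint chance constraint is determined up to a logarithmic factor, in the regime where the dimensions are unrestricted. The constraint function is assumed to be jointly convex in the decision and the uncertainty, the uncertainty to be log-concave, and the risk level to satisfy $p\le 1/4$. The objective and the constraint have Lipschitz constants $L_F$ and $L_G$ on a decision set of diameter $D$. For tolerances $\eta$ on the objective, $\varepsilon$ on the constraint value and $\delta\le p$ on the violation probability, a new primal-dual stochastic approximation algorithm meets a given objective target, or reports that it is unattainable, using
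$$\mathcal O\left(\frac{L_F^2D^2}{\eta^2}+\frac{L_G^2D^2}{\varepsilon^2\delta}+\frac{p}{\delta^2}\right)$$
samples, with success probability at least $2/3$. Optimization costs an additional logarithmic factor. A matching lower bound is proved for small tolerances and large dimensions. It holds even if the uncertainty is standard Gaussian and the algorithm chooses its own scenarios. In particular, at a fixed risk level, minimizing the Value-at-Risk of a Lipschitz jointly convex cost under Gaussian uncertainty takes $\varepsilon^{-3}$ evaluations up to logarithmic factors, whereas order $\varepsilon^{-2}$ suffices for the Conditional Value-at-Risk. Without log-concavity, exponentially many evaluations can be necessary.

**Keywords** Chance Constraints · Stochastic Approximation · Oracle Complexity · Log-Concave Distributions · Value-at-Risk

## 1 Introduction

Reliability requirements are usually stated as probabilities. A production plan has to cover demand with a prescribed probability [1], a reservoir has to stay within its limits in most years [2], and a generator schedule has to keep the cost of balancing renewable power below a limit in, say, 95% of the cases [3]. Such chance constraints are non-convex in general. A classical theorem of Prékopa shows that they are convex when the constraint function is jointly convex and the uncertainty is log-concave [4]. This convexity is hard to use, because it appears only after integration. The indicator of a violation in one scenario is neither convex nor continuous, and its derivative carries no information.

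A common response is to replace the chance constraint with a Conditional Value-at-Risk (CVaR) constraint [5] [6]. The result has convex integrands, and stochastic approximation solves it to accuracy $\varepsilon$ with order $\varepsilon^{-2}$ samples in any dimension [7] [8]. This is the route taken by Tinoco De Rubira and Hug [3], whose primal-dual hybrid algorithm is the starting point of the present work. They impose CVaR on a jointly convex balancing cost in order to obtain a probability guarantee, and they assess the resulting policies by that probability. The replacement is conservative, and the loss does not vanish as more samples are drawn. It is therefore natural to ask what it costs to impose the probability itself.

Methods that keep the chance constraint fall into two families. In the *external-sampling* family, the scenario approach enforces all sampled constraints, which gives feasibility but not optimality [9]. Sample-average approximations allow a fraction of violations and are consistent [10] [11]. Their known sample sizes grow with the number of decision variables, and the sampled problem can be non-convex even when the true one is convex.

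In the *internal-sampling* family, local convergence of stochastic Arrow-Hurwicz methods with smoothed indicators is studied in [12], convergence to stationary points of a smoothed problem in [13], and a quantile-based stochastic gradient method in [14]. Gradient formulas suited to Gaussian sampling are given in [15]. The closest earlier work is that of Norkin [16], summarized in [13]. He obtains global convergence rates for a stochastic quasigradient method that maximizes a smoothed probability, under joint convexity and generalized concavity assumptions. For a structured class of probability maximization problems, the convexity of the reciprocal of the probability is used in [17] to obtain a sample complexity with exponent slightly above six. None of these works appears to identify the optimal complexity.

In this work, that complexity is identified. The upper bound comes from a primal-dual algorithm that draws three scenarios per iteration and stores a constant number of vectors. It requires no Slater point, no bound on the multipliers, and no knowledge of the distribution. The lower bound applies to all algorithms that access the problem through values and subgradients, including those that use importance sampling. Its instances are built from random half-spaces hidden inside balls. They are related to the random polytopes of Nazarov [18] and to their use in convexity testing [19]. The main new term, $L_G^2D^2/(\varepsilon^2\delta)$, is the classical complexity of nonsmooth convex optimization [20] divided by the probability tolerance. Hence a log-concave chance constraint is tractable in every dimension, but it is strictly harder than its CVaR approximation.

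Section 2 states the problem and the oracle models, and Section 3 describes the smoothing of the probability. Section 4 presents the algorithm and its analysis. Section 5 contains the lower bounds. Section 6 applies the results to Value-at-Risk (VaR) minimization and to generator dispatch, and Section 7 lists open questions.

## 2 General Problem

The problem studied is
$$\underset{x\in\mathcal X}{\text{minimize}}\quad \mathcal F(x):=\mathbb E[F(x,w)]\qquad\text{subject to}\quad \operatorname{Prob}(G(x,w)>0)\le p. \tag{1}$$
Here $\mathcal X\subset\mathbb R^n$ is compact and convex with diameter at most $D$, the random vector $w$ takes values in a closed convex set $\Omega\subset\mathbb R^m$, and $0<p\le1/4$. The function $G$ is scalar. A joint constraint with several rows is covered by taking their maximum. All norms are Euclidean, and
$$\gamma:=1-p,\qquad R(x,a):=\operatorname{Prob}(G(x,w)>a).$$

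**Assumption 1 (Functions)** *The functions $F$ and $G$ are continuous on $\mathcal X\times\Omega$ and convex in $x$. They have measurable subgradients $\zeta(x,w)$ and $\xi(x,w)$ with respect to $x$, with $\|\zeta\|\le L_F$ and $\|\xi\|\le L_G$. In addition, $|F|\le L_FD$.*

**Assumption 2 (Log-Concavity)** *The function $G$ is jointly convex in $(x,w)$, and $w$ has a log-concave density.*

The bound on $|F|$ is a normalization, obtained by subtracting $F(x_0,w)$ for a fixed $x_0\in\mathcal X$. The optimal value of (1) is denoted by $\mathcal F^*$ and equals $+\infty$ if (1) is infeasible. It is attained when finite, since $R(\cdot,0)$ is lower semicontinuous.

Fix tolerances $0<\eta\le L_FD$, $\varepsilon>0$ and $0<\delta\le p$. A point $x\in\mathcal X$ is called *acceptable for the target $f$* if
$$\mathcal F(x)\le f+\eta\qquad\text{and}\qquad R(x,\varepsilon)\le p+\delta. \tag{2}$$
Two tasks are considered.

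- In the *target problem*, a number $f\in[-L_FD,L_FD]$ is given. A correct answer is either an acceptable point or the statement $\mathcal F^*>f$, provided that this statement is true.
- In the *optimization problem*, (1) is feasible, and a correct answer is a point that is acceptable for the unknown target $\mathcal F^*$.

The upper bounds use a *sampling oracle*. Given $x$, it draws a new realization of $w$ and returns $F$, $G$, $\zeta$ and $\xi$ at $(x,w)$. The lower bounds allow a stronger *query oracle*. The algorithm then knows the distribution, chooses both $x\in\mathcal X$ and $w\in\Omega$, and receives a subgradient of $G$ with respect to $(x,w)$ as well. Both bounds are expressed in terms of
$$\mathcal N:=\frac{L_F^2D^2}{\eta^2}+\frac{L_G^2D^2}{\varepsilon^2\delta}+\frac p{\delta^2}. \tag{3}$$

## 3 Smoothed Probability Functions

As in [12] and [13], the indicator of a violation is replaced with a smooth step. Let $h:=\varepsilon/2$. Let $\varphi(y):=3y^2-2y^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. The derivative $\varphi'$ is a Lipschitz log-concave density with $0\le\varphi'\le3/2$. If $U$ has this density and is independent of $w$, then
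$$S(x,a):=\operatorname{Prob}(G(x,w)-hU\le a)=\mathbb E\left[1-\varphi\left(\frac{G(x,w)-a}{h}\right)\right].$$
Since $0\le U\le1$,
$$S(x,0)\ge1-R(x,0),\qquad S(x,h)\le1-R(x,\varepsilon). \tag{4}$$

Prékopa's theorem [4] states that if $W$ has a log-concave density and $C$ is a convex set, then $z\mapsto\operatorname{Prob}((z,W)\in C)$ is log-concave. Taking $W=(w,U)$ shows that $S$ is jointly log-concave in $(x,a)$. In particular, $1/S$ is convex on the convex set where $S>0$.

Three obstacles remain. The sampled gradient $\varphi'\xi/h$ has a second moment that can be of order $L_G^2/h^2$. The convex function $1/S$ is not an expectation, and estimating $S$ to accuracy $\delta$ at each iterate would take order $p/\delta^2$ samples. Finally, the sampled gradient vanishes at very infeasible points.

## 4 Primal-Dual Algorithm with Two Probes

The algorithm applies primal-dual stochastic approximation to the convex system
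$$\mathcal F(x)\le f,\qquad 1/S(x,h)\le1/\gamma,$$
with every primal and dual step multiplied by $S(x,h)^2$. The constraint gradient then becomes the gradient of $-S$, and the constraint residual becomes $\psi(S)$, where
$$\psi(s):=s-s^2/\gamma.$$
Both $S^2$ and $\psi(S)$ have unbiased estimates based on two scenarios, which are called probes. When both probes fail, an additional gradient step is taken at the level of the smaller one.

Let
$$N:=\left\lceil\max\left\{\frac{4L_F^2D^2}{\eta^2},\ \frac{3L_G^2D^2}{h^2\delta},\ \frac p{\delta^2}\right\}\right\rceil, \tag{5}$$
and start from any $x_0\in\mathcal X$ with $\lambda_0=\mu_0=0$. At iteration $k$, draw independent copies $w_k,w_k^1,w_k^2$ of $w$ and $U_k^1,U_k^2$ of $U$, and set
$$Y_k^i:=G(x_k,w_k^i)-hU_k^i,\qquad \sigma_k^i:=1\{Y_k^i\le h\},\qquad \omega_k:=\sigma_k^1\sigma_k^2,\qquad a_k:=\min\{Y_k^1,Y_k^2\}.$$
Let $\hat F_k,\hat G_k,\zeta_k,\xi_k$ be the values and subgradients at $(x_k,w_k)$. Define the residuals
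$$y_k^F:=\frac{\omega_k(\hat F_k-f)}{\eta},\qquad y_k^G:=\frac1\delta\left(\frac{\sigma_k^1+\sigma_k^2}{2}-\frac{\omega_k}\gamma\right)$$
and the weight
$$c_k:=\frac{\mu_k}{\delta}\,\varphi'\left(\frac{\hat G_k-h}{h}\right)+\frac{1\{a_k>h\}}{p}\,\varphi'\left(\frac{\hat G_k-a_k}{h}\right).$$
With $\Pi$ denoting projection, the updates are
$$x_{k+1}=\Pi_{\mathcal X}\left(x_k-\frac{D^2}{N}d_k\right),\qquad d_k:=\frac{\lambda_k\omega_k}{\eta}\zeta_k+\frac{c_k}{h}\xi_k, \tag{6a}$$
$$\lambda_{k+1}=\Pi_{[0,1]}\left(\lambda_k+y_k^F/N\right), \tag{6b}$$
$$\mu_{k+1}=\Pi_{[0,1]}\left(\mu_k+y_k^G/N\right). \tag{6c}$$
The algorithm stops after $\tau$ iterations, where $\tau$ is the first integer with $\sum_{k<\tau}\omega_k=N$. It returns
$$\bar x:=\frac1N\sum_{k<\tau}\omega_kx_k.$$
Driving the multipliers with noisy feasibility measurements follows [3] and [12]. Averaging only the iterates that pass a test is an idea used in [8].

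### 4.1 Convergence

In this subsection, Assumptions 1 and 2 hold, $|f|\le L_FD$, and $x^*$ is a feasible point of (1) with $\mathcal F(x^*)\le f$. Conditional expectation given the first $k$ iterations is denoted by $\mathbb E_k$. With $S_k:=S(x_k,h)$ and $V_k:=1-S_k$,
$$\mathbb E_k[\omega_k]=S_k^2,\qquad \mathbb E_k[y_k^F]=\frac{S_k^2(\mathcal F(x_k)-f)}{\eta},\qquad \mathbb E_k[y_k^G]=\frac{\psi(S_k)}{\delta}. \tag{7}$$

The first lemma uses log-concavity in the level as well as in the decision. This produces the term $-1$ below, which later absorbs the second moment of the sampled gradient.

**Lemma 1** *For all $x\in\mathcal X$ and $a\ge h$,*
$$\mathbb E\left[\varphi'\left(\frac{G(x,w)-a}{h}\right)\left(\frac{\xi(x,w)^T(x-x^*)}{h}-1\right)\right]\ge\psi(S(x,a)).$$

*Proof* Write $S=S(x,a)$ and $Y=(G(x,w)-a)/h$. If $S=0$, then $Y\ge1$ almost surely and both sides vanish.

Suppose that $S>0$. Let $Z:=(\xi(x,w)^T(x-x^*)-a)/h$, which is bounded. For $\theta\in(0,1)$, let $(x_\theta,a_\theta):=(1-\theta)(x,a)+\theta(x^*,0)$. The subgradient inequality gives
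$$(G(x_\theta,w)-a_\theta)/h\ge Y-\theta Z.$$
By (4), $S(x^*,0)\ge\gamma$. Since $S$ is log-concave, $\varphi$ is nondecreasing and $\varphi'$ is Lipschitz,
$$S^{1-\theta}\gamma^\theta\le S(x_\theta,a_\theta)\le\mathbb E[1-\varphi(Y-\theta Z)]=S+\theta\,\mathbb E[\varphi'(Y)Z]+\mathcal O(\theta^2).$$
Letting $\theta\to0$ yields
$$\mathbb E[\varphi'(Y)Z]\ge S\ln(\gamma/S)\ge S(1-S/\gamma)=\psi(S).$$
The claim follows from $a\ge h$ and $\varphi'\ge0$. □

**Lemma 2** *For every $k$,*
$$\mathbb E_k\big[1\{a_k>h\}\,\psi(S(x_k,a_k))\big]\ge\frac{V_k^3}{24}-2pS_k^2.$$

*Proof* Write $S=S_k$ and $V=V_k$. The function $S(x_k,\cdot)$ is the continuous distribution function of each $Y_k^i$. Hence $S(x_k,a_k)$ is the minimum of two independent uniform variables. Up to a null set, $a_k>h$ exactly when this minimum exceeds $S$. Substituting $v=1-s$ shows that $\gamma$ times the left-hand side equals
$$\gamma\int_S^1 2(1-s)\psi(s)\,ds=\int_0^V2v(1-v)(v-p)\,dv=V^2\left(\frac{2(1+p)V}{3}-\frac{V^2}2-p\right).$$
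Using $V^2\le V$, the identity $1-2V/3=V/3+S$, and $p\le1/4$, this is at least $V^3/12-pV^2S$. The arithmetic-geometric mean inequality gives
$$pV^2S\le\frac{V^3}{24}+6p^2VS^2\le\frac{V^3}{24}+\frac32pS^2.$$
Dividing by $\gamma\in[3/4,1]$ completes the proof. □

For $K\le\tau$, let $Z_K^F:=\sum_{k<K}y_k^F$ and $Z_K^G:=\sum_{k<K}y_k^G$.

**Lemma 3** *For every integer $K\le\tau$,*
$$\sum_{k<K}\left(\lambda_ky_k^F+\mu_ky_k^G\right)\ge(Z_K^F)_++\frac34(Z_K^G)_+-\frac52N.$$

*Proof* If $z_0=0$ and $z_{k+1}=\Pi_{[0,1]}(z_k+y_k/N)$, then for $z\in\{0,1\}$,
$$(z_{k+1}-z)^2\le(z_k-z)^2+2(z_k-z)y_k/N+y_k^2/N^2.$$
Summing and choosing the better value of $z$ gives
$$\sum_{k<K}z_ky_k\ge\Big(\sum_{k<K}y_k\Big)_+-\frac N2-\frac1{2N}\sum_{k<K}y_k^2. \tag{8}$$
Since $\sum_{k<K}\omega_k\le N$ and $|\hat F_k-f|\le2L_FD$, (5) implies $\sum_{k<K}(y_k^F)^2\le N^2$.

The number $\delta y_k^G$ equals $0$, $1/2$ or $-p/\gamma$ when zero, one or two probes succeed. In each case,
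$$(\delta y_k^G)^2\le\delta y_k^G/2+2p\,\omega_k.$$
Since $1/\delta\le p/\delta^2\le N$, it follows that $\sum_{k<K}(y_k^G)^2\le N(Z_K^G)_+/2+2N^2$. Applying (8) to (6b) and (6c) and adding proves the claim. □

**Lemma 4** *The stopping time satisfies $\mathbb E[\tau]\le148N$, and*
$$\mathbb E[(Z_\tau^F)_+]\le6N,\qquad\mathbb E[(Z_\tau^G)_+]\le8N,\qquad\mathbb E\Big[\sum_{k<\tau}V_k^3\Big]\le144\,pN.$$

*Proof* Let $P_k:=N\|x_k-x^*\|^2/(2D^2)$, so that $0\le P_k\le N/2$. From $0\le c_k\le3/\delta$ and (5),
$$\frac{D^2}{2N}\|d_k\|^2\le\frac{D^2}{N}\left(\frac{\omega_kL_F^2}{\eta^2}+\frac{c_k^2L_G^2}{h^2}\right)\le\frac{\omega_k}4+c_k.$$
The projection in (6a) is nonexpansive, and therefore
$$P_{k+1}-P_k\le\frac{\omega_k}{4}-\frac{\lambda_k\omega_k}{\eta}\zeta_k^T(x_k-x^*)-c_k\left(\frac{\xi_k^T(x_k-x^*)}{h}-1\right).$$

The scenario $w_k$ is independent of the probes. Hence convexity and $\mathcal F(x^*)\le f$ give
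$$\mathbb E_k[\omega_k\zeta_k^T(x_k-x^*)]/\eta\ge\mathbb E_k[y_k^F].$$
For the same reason, Lemma 1 applies conditionally on the probes, with $a=h$ and, when $a_k>h$, with $a=a_k$. Together with Lemma 2, this gives
$$\mathbb E_k\left[c_k\left(\frac{\xi_k^T(x_k-x^*)}{h}-1\right)\right]\ge\frac{\mu_k\psi(S_k)}{\delta}+\frac{V_k^3}{24p}-2S_k^2.$$
By (7), these inequalities imply
$$\mathbb E_k\left[P_{k+1}-P_k+\lambda_ky_k^F+\mu_ky_k^G+\frac{V_k^3}{24p}-\frac94\omega_k\right]\le0.$$

The event $\{k<\tau\}$ is determined before iteration $k$. Sum over $k<K:=\min\{\tau,M\}$ for a fixed integer $M$, and use Lemma 3 and $\sum_{k<K}\omega_k\le N$. The result is
$$\mathbb E\left[(Z_K^F)_++\frac34(Z_K^G)_++\frac1{24p}\sum_{k<K}V_k^3\right]\le\left(\frac12+\frac94+\frac52\right)N\le6N. \tag{9}$$
Since $S_k^2+V_k^3\ge S_k^3+V_k^3\ge1/4$, it follows from (7) and (9) that
$$\mathbb E[K]\le4(N+144pN)\le148N.$$
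Letting $M\to\infty$ bounds $\mathbb E[\tau]$. The other bounds follow from (9) by Fatou's lemma. □

**Theorem 1** *Suppose that Assumptions 1 and 2 hold, $0<\delta\le p\le1/4$, and $\mathcal F^*\le f\le L_FD$. Then algorithm (6) stops after at most $148N$ iterations on average, and its output satisfies*
$$\mathbb E[(\mathcal F(\bar x)-f)_+]\le7\eta,\qquad\mathbb E[(R(\bar x,\varepsilon)-p)_+]\le21\delta.$$

*Proof* Since $\mathbb E[\tau]<\infty$, optional stopping applies to all the sums below. In particular, $\mathbb E[\sum_{k<\tau}S_k^2]=N$.

By convexity,
$$N(\mathcal F(\bar x)-f)\le\eta Z_\tau^F+\sum_{k<\tau}\omega_k(\mathcal F(x_k)-\hat F_k).$$
The last sum consists of martingale differences with conditional second moments at most $S_k^2L_F^2D^2$. Its second moment is thus at most $NL_F^2D^2\le N^2\eta^2/4$. Lemma 4 now gives the first bound.

Almost surely, $S_k>0$ whenever $\omega_k=1$. With the convention $0/0=0$, the convexity of $1/S(\cdot,h)$ gives
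$$N\left(\frac1{S(\bar x,h)}-\frac1\gamma\right)\le\sum_{k<\tau}\left(\frac{\omega_k}{S_k}-\frac{\omega_k}\gamma\right)=\delta Z_\tau^G+\sum_{k<\tau}e_k,$$
where $e_k:=\omega_k/S_k-(\sigma_k^1+\sigma_k^2)/2$. These terms satisfy $\mathbb E_k[e_k]=0$ and
$$\mathbb E_k[e_k^2]\le V_k^2+\frac12S_kV_k\le V_k^3+\frac32S_kV_k=V_k^3+\frac32\left(\psi(S_k)+\frac{pS_k^2}{\gamma}\right).$$
By (7) and Lemma 4, $\mathbb E[\sum_{k<\tau}\psi(S_k)]=\delta\,\mathbb E[Z_\tau^G]\le8pN$. Consequently,
$$\mathbb E\Big[\Big(\sum_{k<\tau}e_k\Big)^2\Big]\le(144+12+2)\,pN\le(13\,\delta N)^2,$$
where the last step uses $p\le\delta^2N$. Hence $\mathbb E[(1/S(\bar x,h)-1/\gamma)_+]\le21\delta$. Finally, (4) gives
$$R(\bar x,\varepsilon)-p\le\gamma-S(\bar x,h)\le\left(\frac1{S(\bar x,h)}-\frac1\gamma\right)_+.\qquad\square$$

### 4.2 Termination and Unknown Optimal Value

Theorem 1 requires an attainable target. This requirement is removed by validating the output and, as in [13], bisecting on the target.

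**Theorem 2** *Suppose that Assumptions 1 and 2 hold, $0<\eta\le L_FD$, $\varepsilon>0$, $0<\delta\le p\le1/4$ and $0<\beta\le1/3$. There is an absolute constant $C$ such that, with success probability at least $1-\beta$,*

*(a) the target problem can be solved with at most $C\mathcal N\ln^2(2/\beta)$ calls to the sampling oracle;*

*(b) the optimization problem can be solved with at most $C\mathcal NJ\ln^2(2J/\beta)$ calls, where $J:=1+\lceil\log_2(4L_FD/\eta)\rceil$.*

*Proof* (a) Run algorithm (6) with tolerances $(\eta/200,\varepsilon,\delta/600)$, so that $N=\mathcal O(\mathcal N)$. Abandon the run if it exceeds $1500N$ iterations. Call an output *good* if
$$\mathcal F(\bar x)\le f+\eta/3\qquad\text{and}\qquad R(\bar x,\varepsilon)\le p+\delta/3.$$
If $\mathcal F^*\le f$, then Theorem 1 and Markov's inequality show that a run produces a good output with probability at least
$$1-\frac{148}{1500}-\frac{21}{200}-\frac{63}{600}>\frac12.$$

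Perform $M:=\lceil\log_2(2/\beta)\rceil$ independent runs and test each output on new samples. An output passes if the sample mean of $F$ is at most $f+2\eta/3$ and the frequency of $\{G>\varepsilon\}$ is at most $p+2\delta/3$. By the Hoeffding and Bernstein inequalities [21],
$$\mathcal O\big((L_F^2D^2/\eta^2+p/\delta^2)\ln(M/\beta)\big)$$
samples per test ensure that a good point fails, or an unacceptable point passes, with probability at most $\beta/(2M)$. For the frequency, monotonicity reduces this claim to Bernoulli variables with mean at most $p+\delta\le2p$.

Return an output that passes, or report $\mathcal F^*>f$ if there is none. The probability of an incorrect answer is at most $2^{-M}+\beta/2\le\beta$.

(b) Use (a) with objective tolerance $\eta/2$ and failure probability $\beta/J$. Apply it first to $f=L_FD$, for which a correct answer is a point. Then bisect $[-L_FD,L_FD]$ a total of $J-1$ times, lowering the upper endpoint when a point is returned and raising the lower endpoint otherwise. If all answers are correct, the lower endpoint never exceeds $\mathcal F^*$ and the final interval has length at most $\eta/2$. The last point returned is then acceptable for $\mathcal F^*$. □

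## 5 Lower Bounds

Each term of (3) is now shown to be necessary. By rescaling, $\mathcal X$ is taken to be the unit ball and $L_F=L_G=1$. Throughout this section, an *algorithm* is a randomized procedure that makes at most $T$ calls to the query oracle. It is called *reliable* if it solves the target problem, or the optimization problem, with probability at least $2/3$ on every instance that satisfies Assumptions 1 and 2 with standard Gaussian $w$. On other inputs its behavior may be arbitrary, subject to the same budget.

### 5.1 Hidden Half-Spaces

Let $\bar\Phi$ be the standard Gaussian tail function. Fix $t\ge3$ and put $q:=\bar\Phi(t)$. The Gaussian hazard rate at $z>0$ lies between $z$ and $z+1/z$. It follows that $q\ge e^{-t^2}$ and
$$\bar\Phi(t+a)\le e^{-ta}q\quad(a\ge0),\qquad e^{-2t|a|}q\le\bar\Phi(t+a)\le e^{2t|a|}q\quad(|a|\le1). \tag{10}$$

Let $b:=\lceil9t^6\rceil$ and $\rho:=\sqrt b+2t$. Split the Gaussian vector into blocks $w=(w_0,w_1,\dots,w_K)$, with $w_0\in\mathbb R$ and $w_j\in\mathbb R^b$. For a scale $s>0$, define
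$$A_j(x,w):=s(u_j^Tw_j-t)+\ell_j(x),\qquad B_j(w):=s(\|w_j\|-\rho)_+.$$
The vectors $u_j$ are uniform on the unit sphere. The $\ell_j$ are random affine functions such that, for each $x\in\mathcal X$, the value $\ell_j(x)$ is Gaussian (possibly constant) with mean at most $0$ and variance at most $s^2/t^2$. All these objects are independent.

For a fixed affine function $G_0$ and an independently chosen set $I\subset\{1,\dots,K\}$, let
$$G(x,w):=\max\Big\{G_0(w_0),\ \max_{1\le j\le K}B_j(w),\ \max_{j\in I}A_j(x,w)\Big\}. \tag{11}$$
This function is jointly convex. The oracle returns a fixed subgradient of the first function in (11) that attains the maximum. Gaussian concentration [21] gives
$$\operatorname{Prob}(B_j(w)>0)\le e^{-2t^2}\le q^2. \tag{12}$$
Thus the functions $B_j$ contribute little risk. Their purpose is to hide $A_j$ from queries with large $\|w_j\|$.

A query $(x,w)$ is said to *expose* $j$ if $A_j(x,w)\ge B_j(w)$, whether or not $j\in I$.

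**Lemma 5** *For each $j$, an algorithm exposes $j$ with probability at most $110\,qT$. If it does not expose $j$, then its run coincides with its run on the instance with $I\setminus\{j\}$ in place of $I$.*

*Proof* Let $Z$ be standard Gaussian in $\mathbb R^b$, and let $\nu:=\sqrt b-2$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|Z\|\le1$, so $\mathbb E\|Z\|\ge\sqrt b-1$. By Cantelli's inequality, $\|Z\|\ge\nu$ with probability at least $1/2$. The direction of $Z$ is uniform and independent of its norm. Hence, for every vector $y$ and every $a>0$,
$$\operatorname{Prob}(u_j^Ty\ge a)\le2\operatorname{Prob}(Z^Ty/\nu\ge a).$$
The same inequality holds for $a\le0$, because the right-hand side is then at least one.

Fix a query and let $r:=(\|w_j\|-\rho)_+$. Conditioning on $\ell_j$ shows that the query exposes $j$ with probability at most
$$2\operatorname{Prob}\big(Z^Tw_j/\nu+\ell_j(x)/s\ge t+r\big).$$
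The choice of $b$ ensures $\rho/\nu\le1+t^{-2}$ and $\nu\ge t$. The Gaussian variable in the last display therefore has mean at most zero and standard deviation at most
$$\sqrt{\rho^2/\nu^2+t^{-2}}+r/\nu\le1+2t^{-2}+r/t\le(1+2t^{-2})(t+r)/t.$$
By (10), the probability of exposure is at most $2\bar\Phi(t-2/t)\le2e^4q\le110q$.

Now run the algorithm, with the same random bits, on the instance with $I\setminus\{j\}$. Its queries are independent of $(u_j,\ell_j)$, so one of them exposes $j$ with probability at most $110qT$. At a query that does not expose $j$, the function $A_j$ does not attain the maximum in (11). The two runs therefore make the same queries up to and including the first exposure. □

In the next three lemmas, $c_0$ and $c_1$ are sufficiently small positive absolute constants.

**Lemma 6** *If $\varepsilon\le c_0$, $\delta\le c_0p$ and $n\ge\varepsilon^{-2}$, then every reliable algorithm has $T\ge c_1/(\varepsilon^2\delta)$.*

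*Proof* Take $F=0$ and $f=0$. In (11), let $I=\{1,\dots,K\}$ and
$$K:=\lfloor(32\varepsilon)^{-2}\rfloor,\qquad q:=\frac{1500\,\delta}K,\qquad s:=\varepsilon t,\qquad G_0(w_0):=\frac\varepsilon\delta(w_0-t_0),$$
where $t$ and $t_0$ are defined by $\bar\Phi(t)=q$ and $\bar\Phi(t_0)=p-2\delta$. For small $c_0$, it holds that $t\ge3$ and $Kq^2\le\delta$. Let $\ell_j(x):=v_j^Tx$, where the entries of the $v_j$ are independent centered Gaussians with variance $1/(4n)$. The variance of $\ell_j(x)$ is at most $\varepsilon^2=s^2/t^2$, as required.

*The instance is feasible with high probability.* For $K\le n$, the singular values of a standard Gaussian $K\times n$ matrix lie within $\sqrt K+a$ of $\sqrt n$ with probability at least $1-2e^{-a^2/2}$ [22]. Take $a=\sqrt n/4$. With probability at least $0.99$, the matrix with rows $v_j^T$ then has all its singular values in $[1/4,1]$.

On this event, $\|v_j\|\le1$ for all $j$, so both assumptions hold. Moreover, there is a point $x^*$ with $v_j^Tx^*=-8\varepsilon$ for all $j$ and $\|x^*\|\le32\varepsilon\sqrt K\le1$. By (10) and (12),
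$$R(x^*,0)\le(p-2\delta)+Kq^2+K\bar\Phi(t+8/t)\le p-\delta+1500e^{-8}\delta\le p.$$

*An acceptable point must be negatively correlated with most $v_j$.* For $x\in\mathcal X$, let $H(x)$ be the number of indices with $v_j^Tx\ge0$. For each such index,
$$\operatorname{Prob}(A_j(x,w)>\varepsilon)\ge\bar\Phi(t+1/t)\ge e^{-2}q.$$
Also, $\operatorname{Prob}(G_0>\varepsilon)=\bar\Phi(t_0+\delta)\ge p-3\delta$. The blocks of $w$ are independent, so $H(x)\ge K/10$ implies
$$1-R(x,\varepsilon)\le(\gamma+3\delta)e^{-20\delta}\le(\gamma+3\delta)(1-10\delta)<\gamma-\delta. \tag{13}$$
Such a point is not acceptable.

*Few queries do not produce such a correlation.* Suppose that $110qT\le0.01$. Let $\hat x$ be the output, with $\hat x:=0$ if no point is returned. Let $\hat x^{(j)}$ be the output when $A_j$ is removed. It is independent of $v_j$, and hence $v_j^T\hat x^{(j)}\ge0$ with probability at least $1/2$. Lemma 5 gives $\mathbb E[H(\hat x)]\ge0.49K$. Since $H\le K$,
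$$\operatorname{Prob}(H(\hat x)\ge K/10)\ge\frac{0.49-0.1}{0.9}>0.43.$$
With probability more than $0.42$, the instance therefore satisfies the assumptions, is feasible, and is answered incorrectly. This contradicts reliability. Hence $T>1/(11000\,q)$, which is of order $1/(\varepsilon^2\delta)$. □

**Lemma 7** *If $\varepsilon,\eta\le c_0$ and $\delta\le c_0p$, then every reliable algorithm has $T\ge c_1p/\delta^2$.*

*Proof* Let $\kappa:=\delta/p$ and $K:=\lceil100/\kappa^2\rceil$, and define $q$ by $(1-q)^{K/2}=\gamma+2\delta$. For small $c_0$, this gives
$$p\le Kq\le3p,\qquad Kq^2\le\delta,\qquad t\ge3.$$
With $x_1$ denoting the first coordinate of $x$, take
$$F(x,w):=-x_1,\qquad f:=-1,\qquad G_0:=0,\qquad\ell_j(x):=x_1-1,\qquad s:=\frac t{28\kappa}.$$
Include each index in $I$ independently with probability $\theta$, where either $\theta=1/2$ or $\theta=1/2+13\kappa$. By Chebyshev's inequality, $\big||I|-\theta K\big|\le\kappa K/3$ with probability at least $0.97$. Suppose that this holds.

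If $\theta=1/2$, then the point with $x_1=1$ satisfies
$$1-R(x,0)\ge(1-q)^{|I|}-Kq^2\ge(\gamma+2\delta)(1-q\kappa K/3)-\delta\ge\gamma.$$
Thus $\mathcal F^*=-1$, and every correct answer is a point with $x_1\ge1-\eta$.

If $\theta=1/2+13\kappa$, then $K/2+12\kappa K\le|I|\le K/2+14\kappa K$. By (10), each $A_j(0,w)$ is positive with probability at most $e^{-28\kappa}q$. Since $e^{-28\kappa}|I|\le K/2$,
$$1-R(0,0)\ge(1-e^{-28\kappa}q)^{|I|}-\delta\ge(1-q)^{e^{-28\kappa}|I|}-\delta\ge\gamma.$$
The instance is therefore feasible. On the other hand, if $x_1\ge1-\eta$, then each $A_j(x,w)$ exceeds $\varepsilon$ with probability at least $qe^{-56\kappa(\varepsilon+\eta)}\ge q(1-\kappa/3)$. Hence
$$1-R(x,\varepsilon)\le(1-q)^{|I|}+Kq\kappa/3\le(\gamma+2\delta)e^{-12\delta}+\delta<\gamma-\delta.$$
In this case no correct answer is a point with $x_1\ge1-\eta$.

The output distributions of a reliable algorithm under the two values of $\theta$ are thus at total variation distance at least $1/3-0.06>1/4$. By Pinsker's inequality, their Kullback-Leibler divergence is at least $1/8$.

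To bound this divergence from above, condition on all the $u_j$ and on the random bits of the algorithm. Each oracle answer is then determined by the bits $1\{j\in I\}$ of the exposed indices. The run is therefore a decision tree that reads these independent bits. By Lemma 5, it reads at most $110KqT\le330pT$ of them on average. Each bit contributes divergence $-\frac12\ln(1-4(13\kappa)^2)\le676\kappa^2$. The chain rule gives $330\,pT\cdot676\kappa^2\ge1/8$, which proves the claim. □

The remaining term is classical [20]. The short argument below is from [23].

**Lemma 8** *If $\eta\le c_0$ and $n\ge\eta^{-2}$, then every reliable algorithm has $T\ge c_1/\eta^2$.*

*Proof* Let $G=0$, $K:=\lfloor(2\eta)^{-2}\rfloor$ and $F(x,w):=\max_{j\le K}z_jx_j$, where the $z_j$ are independent uniform signs. Take $f=\mathcal F^*=-K^{-1/2}$. An acceptable point has $F<0$ and so determines all the signs.

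The oracle can answer a query by scanning the indices in order of decreasing $|x_j|$ until it finds one with $z_jx_j\ge0$, or exhausts them. A scan reads at most two new signs on average. If $T\le K/20$, then with probability at least $4/5$ half of the signs remain unread. The success probability is then at most $1/5+2^{-K/2}<2/3$. □

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Suppose that*
$$p\le1/4,\qquad\delta\le cp,\qquad\varepsilon\le cL_GD,\qquad\eta\le cL_FD,$$
*and let $\mathcal X$ be a ball of diameter $D$ in dimension $n\ge(L_FD/\eta)^2+(L_GD/\varepsilon)^2$. Then there is an $m$, bounded by a polynomial in $L_GD/\varepsilon$ and $1/\delta$, such that the following holds for standard Gaussian $w\in\mathbb R^m$. Any randomized algorithm that solves the target problem, or the optimization problem, with probability at least $2/3$ under Assumptions 1 and 2 needs at least $c\mathcal N$ calls to the query oracle in the worst case.*

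*Proof* Rescaling replaces $\eta$ and $\varepsilon$ with $2\eta/(L_FD)$ and $2\varepsilon/(L_GD)$. Lemmas 6, 7 and 8 bound $T$ below by a constant multiple of each term of (3), and hence of their sum. The constructions use $1+Kb$ Gaussian coordinates, where $b=\mathcal O(\ln^3(1/q))$. Unused coordinates can be added to reach a common $m$. □

In this range, Theorems 2 and 3 show that the target problem has complexity $\Theta(\mathcal N)$ with absolute constants. The freedom to choose scenarios improves its worst-case complexity by at most a constant factor, however small $p$ is.

### 5.2 Log-Concavity Assumption

Joint convexity alone does not give a polynomial bound. The following example reduces the problem to finding a hidden spike of a convex body, a device familiar from lower bounds for computing radii [24].

**Proposition 1** *Let $p\le1/4$, $\delta=p/10$ and $\varepsilon=1/(10\sqrt n)$, and let $\mathcal X$ be the unit ball of $\mathbb R^n$. There are a finitely supported distribution of $w$ and a family of feasible instances, with $F=0$, $G$ jointly convex and $L_G=1$, on which finding an acceptable point with probability $2/3$ requires at least $\frac23e^{n/8}-1$ queries.*

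*Proof* Let $a_1,\dots,a_{2n}$ be the signed coordinate vectors. All coordinates of $w\in\mathbb R^{2n}$ equal $-2$, except that with probability $2p$ one uniformly chosen coordinate equals $n^{-1/2}$. For $z$ uniform on $\{\pm n^{-1/2}\}^n$, let $C$ be the convex hull of $\frac12\mathcal X$ and $z$, and let
$$G(x,w):=\max\Big\{\operatorname{dist}(x,C),\ \max_j\,(w_j-a_j^Tx)\Big\}.$$
Then $R(z,0)=p$, so the instance is feasible.

An acceptable point $x$ satisfies $a_j^Tx\ge0.9n^{-1/2}$ for at least $0.9n$ indices, which gives $\|x\|>0.85$. It also satisfies $\operatorname{dist}(x,C)\le0.1$. These two facts force $z^Tx>\|x\|/2$.

At a query with $z^Tx\le\|x\|/2$, the oracle can answer as if $C=\frac12\mathcal X$. The $T$ queries and the output of the run with $C=\frac12\mathcal X$ are independent of $z$. By Hoeffding's inequality, each has $z^Tx>\|x\|/2$ with probability at most $e^{-n/8}$. The success probability is therefore at most $(T+1)e^{-n/8}$. □

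## 6 Application: Risk-Averse Planning without the CVaR Approximation

### 6.1 Value-at-Risk and Conditional Value-at-Risk

For a cost $Q(x,w)$, let
$$\operatorname{VaR}_\gamma(x):=\min\{y\mid\operatorname{Prob}(Q(x,w)\le y)\ge\gamma\},$$
$$\operatorname{CVaR}_\gamma(x):=\min_y\big\{y+\mathbb E[(Q(x,w)-y)_+]/p\big\}.$$
The second minimum is attained at $y=\operatorname{VaR}_\gamma(x)$ [6]. Both risk measures are convex in $x$ on the class below, but their complexities differ.

**Corollary 1** *Fix $p\in(0,1/4]$. Consider jointly convex costs $Q$ that are $1$-Lipschitz in $x$ and in $w$, with $x$ in the unit ball, $w$ standard Gaussian, and both dimensions unrestricted. As $\varepsilon\to0$, minimizing $\operatorname{VaR}_\gamma$ to accuracy $\varepsilon$ with probability $2/3$ requires $\Omega(\varepsilon^{-3})$ oracle calls, and $\mathcal O(\varepsilon^{-3}\ln^2(1/\varepsilon))$ calls suffice. For $\operatorname{CVaR}_\gamma$, $\mathcal O(\varepsilon^{-2})$ calls suffice.*

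*Proof* For the lower bound, take $Q=G$ from Lemma 6 with $\delta=\varepsilon$. The slope of $G_0$ is one, and $s=\varepsilon t\le1$ for small $\varepsilon$ because $t^2=\mathcal O(\ln(1/\varepsilon))$. Hence $Q$ belongs to the class on the event of probability $0.99$ used in that proof. On this event, $\operatorname{VaR}_\gamma(x^*)\le0$, while (13) gives $\operatorname{VaR}_\gamma(x)>\varepsilon$ whenever $H(x)\ge K/10$. The last part of that proof applies unchanged.

For the upper bounds, let $\Phi:=1-\bar\Phi$. The Gaussian isoperimetric inequality [21] gives, for $a\ge0$,
$$\operatorname{Prob}(Q(x,w)\le y+a)\ge\Phi\big(\Phi^{-1}(\operatorname{Prob}(Q(x,w)\le y))+a\big). \tag{14}$$
In particular, one sample $Q_0$ of $Q(0,w)$ is within $3$ of the median with probability at least $0.99$. In that case all values $\operatorname{VaR}_\gamma(x)$ lie in the interval $\mathcal Y$ with center $Q_0$ and radius $4+\Phi^{-1}(\gamma)$.

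Apply Theorem 2(b) on $\mathcal X\times\mathcal Y$, with objective $y-Q_0$, constraint function $Q(x,w)-y$, and $\beta=1/4$. Use objective and constraint tolerances $\varepsilon/3$, and choose $\delta$ such that $\Phi^{-1}(\gamma-\delta)=\Phi^{-1}(\gamma)-\varepsilon/3$. Then $\delta$ is of order $\varepsilon$, and (14) shows that the output minimizes $\operatorname{VaR}_\gamma$ to accuracy $\varepsilon$.

The CVaR problem on $\mathcal X\times\mathcal Y$ has a convex integrand with subgradients of norm $\mathcal O(1/p)$. Averaged stochastic subgradient descent has expected error $\mathcal O(T^{-1/2})$ on it after $T$ samples [7], and Markov's inequality completes the proof. □

### 6.2 Exact Feasibility and Generator Dispatch

The two feasibility tolerances in (2) can be removed under a Slater condition with known margins.

**Corollary 2** *Suppose that Assumptions 1 and 2 hold and $p\le1/4$. Suppose also that $R(\tilde x,-a)\le p-\delta_0$ for some $\tilde x\in\mathcal X$ and known $a,\delta_0>0$. Then, with probability at least $2/3$, a point with*
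$$R(x,0)\le p\qquad\text{and}\qquad\mathcal F(x)\le\mathcal F^*+2\eta$$
*can be found with $\mathcal O(\eta^{-3}\ln^2(1/\eta))$ samples as $\eta\to0$. The constant depends only on $L_F$, $L_G$, $D$, $a$ and $\delta_0$.*

*Proof* Let $x^*$ solve (1), and put $\theta:=\eta/(L_FD)$ and $x_\theta:=(1-\theta)x^*+\theta\tilde x$. Then $\mathcal F(x_\theta)\le\mathcal F^*+\eta$. By Prékopa's theorem,
$$\operatorname{Prob}(G(x_\theta,w)\le-\theta a)\ge\gamma(1+\delta_0/\gamma)^\theta\ge\gamma+\theta\delta_0/2.$$
Set $\varepsilon:=\theta a$ and $\delta:=\theta\delta_0/2$, so that $\delta\le p-\delta$. The point $x_\theta$ is feasible for the problem with constraint function $G+\varepsilon$ and risk level $p-\delta$. Applying Theorem 2(b) to that problem proves the claim. □

In the dispatch problem of [3], $x$ is the vector of planned generator powers and $w$ is the vector of available renewable powers. The balancing cost $Q(x,w)$ is the optimal value of a convex quadratic program in which $(x,w)$ enters only through the right-hand sides of linear constraints. It is therefore jointly convex.

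Suppose that $Q$ is finite and continuous with bounded subgradients in $x$, and that $w$ has a log-concave density on the box of capacities. Then Theorem 2 applies with $G=Q-Q^{\max}$, and so does Corollary 2 under its Slater condition. Each iteration of (6) solves three second-stage problems, plus one if the objective is normalized by subtraction. The schedule obtained is compared with the true chance-constrained optimum, not with the optimum of the CVaR approximation.

A Gaussian distribution *conditioned* on the box satisfies Assumption 2. The experiments in [3] use a Gaussian *projected* onto the box. That distribution is not log-concave and is not covered by these results.

## 7 Conclusions

The dimension-free oracle complexity of Lipschitz convex programs with one joint chance constraint has been determined, for jointly convex constraint functions, log-concave uncertainty, risk levels up to $1/4$ and small tolerances. The bounds match up to absolute constants for the target problem and up to a logarithmic factor for optimization. They are attained with ordinary independent sampling, even against algorithms that know that the uncertainty is Gaussian and choose their scenarios freely. For Lipschitz costs under Gaussian uncertainty, using VaR in place of CVaR raises the exponent of the accuracy from two to three.

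Several questions remain open. The logarithmic factor caused by bisection may be removable. The main lower bound needs a number of decision variables of order $(L_GD/\varepsilon)^2$, and the complexity in lower dimensions is not settled here. Several chance constraints with separate risk levels would lead to different averaging weights and need a new argument. Finally, the constants have not been optimized, and the algorithm has not been tested numerically. Combining it with the slope-corrected deterministic models of [3] is a natural way to seek good practical performance.

## References

1. A. Charnes, W.W. Cooper, and G.H. Symonds. Cost horizons and certainty equivalents: An approach to stochastic programming of heating oil. *Management Science*, 4(3):235–263, 1958.
2. A. Prékopa. *Stochastic Programming*. Kluwer, 1995.
3. T. Tinoco De Rubira and G. Hug. Primal-dual stochastic hybrid approximation algorithm. Manuscript, ETH Zurich.
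4. A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.
5. A. Nemirovski and A. Shapiro. Convex approximations of chance constrained programs. *SIAM Journal on Optimization*, 17(4):969–996, 2006.
6. R.T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26(7):1443–1471, 2002.
7. A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.
8. G. Lan and Z. Zhou. Algorithms for stochastic optimization with functional or expectation constraints. arXiv:1604.03887, 2016.
9. G.C. Calafiore and M.C. Campi. The scenario approach to robust control design. *IEEE Transactions on Automatic Control*, 51(5):742–753, 2006.
10. J. Luedtke and S. Ahmed. A sample approximation approach for optimization with probabilistic constraints. *SIAM Journal on Optimization*, 19(2):674–699, 2008.
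11. A. Peña-Ordieres, J. Luedtke, and A. Wächter. Solving chance-constrained problems via a smooth sample-based nonlinear approximation. *SIAM Journal on Optimization*, 30(3):2221–2250, 2020.
12. L. Andrieu, G. Cohen, and F. Vázquez-Abad. Stochastic programming with probability. arXiv:0708.0281, 2007.
13. R. Kannan and J. Luedtke. A stochastic approximation method for approximating the efficient frontier of chance-constrained nonlinear programs. arXiv:1812.07066, version 3, 2020.
14. L. Adam and M. Branda. Machine learning approach to chance-constrained problems: An algorithm based on the stochastic gradient descent. arXiv:1905.10986, 2019.
15. W. van Ackooij and R. Henrion. Gradient formulae for nonlinear probabilistic constraints with Gaussian and Gaussian-like distributions. *SIAM Journal on Optimization*, 24(4):1864–1889, 2014.
16. V.I. Norkin. The analysis and optimization of probability functions. Working paper, International Institute for Applied Systems Analysis, 1993.
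17. I.E. Bardakci, A. Jalilzadeh, C. Lagoa, and U.V. Shanbhag. Probability maximization via Minkowski functionals: Convex representations and tractable resolution. *Mathematical Programming*, 199:595–637, 2023.
18. F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, pages 169–187. Springer, 2003.
19. X. Chen, A. De, S. Nadimpalli, R.A. Servedio, and E. Waingarten. Lower bounds for convexity testing. In *ACM-SIAM Symposium on Discrete Algorithms*, 2025.
20. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
21. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
22. K.R. Davidson and S.J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366. Elsevier, 2001.
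23. A. Garg, R. Kothari, P. Netrapalli, and S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. In *Innovations in Theoretical Computer Science*, 2021.
24. A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48:63–105, 2001.
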